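# The Minimum Information Rate of Retentive Stabilization Is Undecidable

Claude

*Autonomous unpublished manuscript*

*Abstract*— When memory is free, the least data rate that stabilizes a linear plant is the sum of the logarithms of its unstable eigenvalue moduli. We ask what replaces this formula when memory is charged together with sensing, as in the retentive control model of Fox and Tishby, and the controller may be nonlinear. To every polymatroid we assign a multivariable linear time-invariant plant with unit Gaussian noise. The least average information rate that stabilizes this plant exceeds an explicit value by the distance of the polymatroid from the closure of the entropy region, up to factors that depend only on the size of the ground set. It follows that no algorithm decides whether the least rate of an integer plant is at most a given integer. Even on a family of plants of fixed dimension, this rate is not piecewise linear in the logarithms of the gains. The same results hold for memoryless controllers.

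## I. INTRODUCTION

Feedback can hold an unstable plant in place only if enough information reaches the actuator. For a stabilizable and detectable linear plant with dynamics matrix $A$, the data-rate theorem [3], [4] gives the least sufficient rate as

$$\mathcal H(A)=\sum_i\max\{0,\log|\lambda_i(A)|\}. \tag{1}$$

The theorem lets the encoder and the decoder remember anything at no charge. With the same allowance, the whole trade-off between directed information and linear-quadratic-Gaussian (LQG) cost is a semidefinite program [5].

Fox and Tishby [1], [2] treat memory as another channel. They charge a retentive controller for all the information that passes from its observation and its previous state into its next state. They derive optimality conditions for linear time-invariant (LTI) controllers and leave the optimum over all controllers open. The most basic quantity in their model is the counterpart of (1), the least rate $\mathcal I^*$ at which any controller keeps the cost finite. One might expect a formula for it in the poles and zeros, or at least a finite-dimensional algebraic program.

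We show that this expectation fails for multivariable plants. Our first contribution is an embedding of the entropy region in the stabilization problem. For every polymatroid $\rho$ on $n$ elements we construct an LTI plant for which

$$\mathcal I^*\ge\Big(1+\frac1{2\,n!+4}\Big)\mathcal H(A),$$

with equality exactly when $\rho$ is a limit of entropy functions. A data-rate theorem that charges for memory would therefore determine every linear information inequality. Our second contribution follows by combining the embedding with a theorem of Yashfe [6]. Given an integer plant and an integer $R$, it is undecidable whether $\mathcal I^*\le R$.

The closest earlier work concerns communication networks. Chan and Grant [7] encode limits of entropy functions in network coding problems, and El Rouayheb, Sprintson and Georghiades [8] encode matroids in index coding problems. Undecidability is known for network coding [9] and for the index coding rate [10]. In control, Park and Sahai [11] relate decentralized linear control to linear network coding. Boche, Böck and Deppe [12] study the decidability of stabilization over noisy channels, through the zero-error capacity of the channel.

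Our setting has one controller, one noiseless channel and one average rate. It has no separate nodes or link capacities in which to encode a network, and the plant is the same at every step. We use the phases of a long cycle as nodes. The main work is to prove that the controller cannot evade the resulting constraints by mixing the tasks of different phases, by using its memory, or by signaling through the unstable modes. The matching controller borrows two devices from index coding: replacing a message by a sum of shares [13], and covering a space by translates of a code [14], [15].

Section II defines the problem and states the results that we import. Section III presents the construction and the main theorem. Section IV gives examples, and the longer proofs are in the appendices.

## II. PRELIMINARIES

### A. Control task

All logarithms are in base 2.

*Definition 1:* A plant $\langle A,B,C\rangle$ has dynamics

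$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad y_t=Cx_t+\epsilon_t,\qquad x_0=0,$$

where the coordinates of all the $\xi_t$ and $\epsilon_t$ are independent standard Gaussians.

*Definition 2 (after [2]):* A retentive controller $\pi$ has a memory state $z_t$ in a Polish space, with $z_{-1}$ constant. It draws $z_t$ from a kernel $\pi_t(z_t|z_{t-1},y_t)$ and then $u_t$ from a kernel $\pi_t(u_t|z_t)$. Its cost rate and information rate are

$$\mathcal J_\pi=\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\tfrac12\,\mathbb E\big[\|x_t\|^2+\|u_t\|^2\big],\qquad \mathcal I_\pi=\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\mathcal I_t,$$

where $\mathcal I_t=\mathbb I[z_{t-1},y_t;z_t,u_t]=\mathbb I[z_{t-1},y_t;z_t]$. The controller is *stabilizing* if $\mathcal J_\pi<\infty$.

The kernels may be nonlinear, randomized and time-varying. At the other extreme, we call a controller *static* if $z_t=u_t=f(y_t)$ for one fixed function $f$ with countably many values. In that case $\mathcal I_t=\mathbb H[u_t]$.

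*Problem 1:* Given a plant, find its stabilization threshold

$$\mathcal I^*=\inf\{\mathcal I_\pi:\ \mathcal J_\pi<\infty\}.$$

This is Problem 2 of [2] without the restriction to LTI controllers, in the limit where the allowed cost tends to infinity.

### B. Entropy functions

*Definition 3:* A polymatroid on a finite set $E$ is a nondecreasing submodular function $\rho$ on the subsets of $E$ with $\rho(\emptyset)=0$. It is *almost entropic* if it is a limit of functions $S\mapsto\mathbb H[(Y_e)_{e\in S}]$ of finitely valued random variables. We write $\operatorname{dist}(\rho)$ for the distance, in the maximum norm, from $\rho$ to the set of almost entropic functions.

We use four known results.

*Fact 1 ([16, Sections 1–3]):* The almost entropic functions form a closed convex cone that contains the nonnegative additive functions. The cone is closed under two operations.

1) Grouping and conditioning. If $h$ is almost entropic and $\mathcal T_0,(\mathcal T_e)_{e\in E}$ are subsets of its ground set, then $S\mapsto h(\mathcal T_0\cup\bigcup_{e\in S}\mathcal T_e)-h(\mathcal T_0)$ is almost entropic.
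2) Tightening. If $f$ is almost entropic on $E$, then so is
$$f^{\mathrm{ti}}(S)=f(S)-\sum_{e\in S}\big(f(E)-f(E\setminus\{e\})\big).$$

*Fact 2 ([6, Theorem 1]):* No algorithm decides, given $E$ and an integer-valued function on its subsets, whether that function is almost entropic.

*Fact 3 ([17]):* For $|E|=4$, the almost entropic cone is not polyhedral.

*Fact 4 ([18, Theorem 1 and (1)]):* Let $X,Y$ take values in Polish spaces, with $I=\mathbb I[X;Y]<\infty$. Then $Y$ can be realized as a function of $X$ and a variable $\omega$ independent of $X$, with $\mathbb H[Y|\omega]\le I+\log(I+1)+4$.

## III. THE STABILIZATION THRESHOLD

### A. Carousel plants

Our plants can be pictured as $P$ trays that move around a circle of $P$ positions, advancing one position in each step. Every tray carries the same list of real registers. The sensors and actuators stand at fixed positions.

*Definition 4:* A carousel plant has a period $P\ge2$ and a finite set of registers. Each register $a$ has a write position $\mathrm{wr}(a)\in\mathbb Z_P$ and a set of read positions $\mathrm{rd}(a)\subseteq\mathbb Z_P\setminus\{\mathrm{wr}(a)\}$. It is either a *load*, with weight $w_a\ge0$ and gain $2^{w_a}$, or a *note*, with gain $0$. The dynamics are

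$$\begin{aligned}
x_{t+1}[k+1,a]&=\gamma_{k,a}\,x_t[k,a]+\mathbb 1\{k=\mathrm{wr}(a)\}\,u_t[a]+\xi_t[k+1,a], && k\in\mathbb Z_P,\\
y_t[k,a]&=x_t[k,a]+\epsilon_t[k,a], && k\in \mathrm{rd}(a),
\end{aligned}$$

where $\gamma_{k,a}$ is the gain of $a$ for $k=P-1$ and is $1$ otherwise.

This is an LTI plant. A load contributes $P$ eigenvalues of modulus $2^{w_a/P}$ and a note contributes only zero eigenvalues. Thus $\mathcal H(A)$ is the total weight of the loads.

The *phase* of time $t$ is $t\bmod P$. Tray $p\in\mathbb Z_P$ is at position $k$ in phase $p+k$. The controller's inputs in phase $s$ are directly affected only by its own outputs in the phases $s+\mathcal N$, where

$$\mathcal N=\{-1\}\cup\{\mathrm{wr}(a)-k:\ a\text{ a register},\ k\in\mathrm{rd}(a)\}.$$

The element $-1$ accounts for the memory. As in the reduction of [2], memory acts like one more register that is written in one step and read in the next.

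*Lemma 1:* Let $\pi$ stabilize a carousel plant, with $\mathcal I_\pi<\infty$. Then there is an almost entropic function $h$ on the subsets of $\mathbb Z_P$ such that, for every phase $s$ and every $\mathcal T\subseteq\mathbb Z_P$,

$$h(\{s\})\le\mathcal I_\pi, \tag{2a}$$

$$h(\{s\}\cup(s+\mathcal N))=h(s+\mathcal N), \tag{2b}$$

$$h(\mathcal T)\ge\sum_{\text{loads }a}w_a\,\big|\{p:\ p+\mathrm{wr}(a)\in\mathcal T\ \text{ or }\ p+\mathrm{rd}(a)\subseteq\mathcal T\}\big|. \tag{2c}$$

The proof is in Appendix I. Informally, $h(\mathcal T)$ is the entropy rate of the memory states in the phases $\mathcal T$. Inequality (2c) says that the information generated by a load must pass through the phase that writes it, and also through the set of phases that read it.

### B. Reduction from polymatroids

Let $\rho$ be a polymatroid on $E=\{1,\dots,n\}$, with $n\ge2$. A *piece* is a pair $c=(e,S)$ with $e\in E$ and $S\subseteq E\setminus\{e\}$. Its weight is

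$$w_c=\rho(S\cup\{e\})-\rho(S)\ge0.$$

We write $w(\cdot)$ for the total weight of a set.

For an ordering $\sigma$ of $E$, let $c_\sigma(e)$ be the piece $(e,\{e':e'\text{ precedes }e\})$. Let $\mathcal F_\sigma$ be the set of all pieces that are not of this form. The weights of the $c_\sigma(e)$ sum to $\rho(E)$, so

$$w(\mathcal F_\sigma)=b:=\sum_cw_c-\rho(E)$$

for every $\sigma$. For $c=(e,S)\in\mathcal F_\sigma$, put

$$\mathcal D_\sigma(c)=\{c_\sigma(e'):\ e'=e\text{ or }e'\text{ precedes }e\}.$$

This set is disjoint from $\mathcal F_\sigma$. If $\rho$ is the entropy function of variables $Y_e$, the piece $(e,S)$ can be thought of as a hash of $Y_e$ that identifies it given $Y_S$. The pieces in $\mathcal D_\sigma(c)$ then determine the piece $c$.

*Definition 5:* The carousel plant $\mathcal P(\rho)$ is built as follows.

1) *Banks.* The loads are divided into $G=2\,n!+4$ numbered banks. Each bank has an ordering $\sigma$, and contains one load of weight $w_c$ for each piece $c\in\mathcal F_\sigma$. Banks 1 to 4 have the natural ordering. The remaining banks are one *test* bank and one *spare* bank for each ordering.
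2) *Stations.* Station 0 owns no load. For $j=1,\dots,4$, station $j$ owns all of bank $j$. Every other load is owned by a station of its own, called a *single* station. The single stations are numbered $5,\dots,m$, bank by bank.
3) *Notes.* Each station $j\ge1$ owns one note for each of its loads. Station 0 owns one note, and two more for each load of the plant.
4) *Positions.* Station $j$ stands at position $d_j=10^{j+1}$, and $P=10^{m+2}$. Each register is written at the position of its owner.
5) *Sensors.* For $j\le4$, let $U(j)$ consist of all stations other than $j$. For a single station $j$ with ordering $\sigma$ and piece $c$, let $U(j)$ consist of stations $0,\dots,4$ and all other single stations whose piece lies in $\mathcal D_\sigma(c)\cup\{c\}$. Station $j$ reads the notes of the stations $i\in U(j)$ with $i<j$, and the loads of the stations $i\in U(j)$ with $i>j$.

The dimensions of $\mathcal P(\rho)$ and its 0–1 matrices $B$ and $C$ depend only on $n$. The entries of $A$ are $0$, $1$ and the gains $2^{w_c}$, and $\mathcal H(A)=Gb$. Each load is a cyclic shift register with its own input and at least one output, and the notes are nilpotent. The plant is therefore stabilizable and detectable.

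The set $U(j)$ contains no station of the bank of $j$. This gives a property that we will need:

$$\text{a load is read only by station 0 and by stations of earlier banks.} \tag{3}$$

No station sees the loads that it must cancel, while station 0 sees all of them. The cancellations use rate $Gb$, and telling bank 1 what to cancel uses a further rate $b$. The next two lemmas show that this additional rate is enough for all the banks exactly when $\rho$ is almost entropic. Here $K_n$ is a constant that depends only on $n$.

*Lemma 2:* Every retentive controller that stabilizes $\mathcal P(\rho)$ has

$$\mathcal I_\pi\ge(G+1)b+K_n^{-1}\operatorname{dist}(\rho).$$

*Lemma 3:* The infimum of $\mathcal I_\pi$ over the static controllers that stabilize $\mathcal P(\rho)$ is at most $(G+1)b+K_n\operatorname{dist}(\rho)$.

The proofs are in Appendices II and III.

### C. Structure of the threshold

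*Theorem 1:* For every $n\ge2$ and every polymatroid $\rho$ on $n$ elements, the plant $\mathcal P(\rho)$ satisfies

$$K_n^{-1}\operatorname{dist}(\rho)\ \le\ \mathcal I^*-\Big(1+\frac1{2\,n!+4}\Big)\mathcal H(A)\ \le\ K_n\operatorname{dist}(\rho). \tag{4}$$

The same bounds hold if the infimum in Problem 1 is taken over any class of retentive controllers that contains the static ones.

*Proof:* Combine Lemmas 2 and 3 with $\mathcal H(A)=Gb$. □

The theorem thus covers time-invariant controllers. It also covers memoryless controllers, for which $z_t=u_t$ and $\mathcal I_t$ is the rate $\mathbb I[y_t;u_t]$ of [1]. It remains true if the memory is discrete and is charged its entropy $\mathbb H[z_t]$, since this is at least $\mathcal I_t$ and equals it for static controllers. The corollaries below hold in each of these variants.

*Corollary 1:* No algorithm decides, given a stabilizable and detectable plant with integer matrices and an integer $R$, whether $\mathcal I^*\le R$.

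*Proof:* Let $\rho$ be an integer-valued function on the subsets of a set of size $n\ge2$. If it violates the polymatroid axioms, it is not almost entropic. Otherwise $\mathcal P(\rho)$ has integer matrices, which can be computed from $\rho$ along with $R=(G+1)b$. By (4), $\mathcal I^*\le R$ if and only if $\rho$ is almost entropic. An algorithm would therefore contradict Fact 2. □

*Corollary 2:* No algorithm converts every stabilizable and detectable integer plant into a finite-dimensional optimization problem, semialgebraic over the rationals, whose infimum is $4^{\mathcal I^*}$.

*Proof:* By Tarski's theorem [20], one could then decide whether $4^{\mathcal I^*}\le4^R$. □

After exponentiation, log-determinant programs such as that of [5] are problems of this kind. So is the optimization in [2] over stabilizing LTI controllers of the same order as the plant. No such program gives the threshold of every plant.

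*Corollary 3:* On the family $\mathcal P(\rho)$ with $n=4$, which has fixed dimensions, $\mathcal I^*$ is not a piecewise linear function, with finitely many polyhedral pieces, of the logarithms of the gains.

*Proof:* The logarithms of the gains and $\mathcal H(A)$ are linear in $\rho$. If $\mathcal I^*$ were piecewise linear, the closed set on which the middle term of (4) vanishes would be a finite union of polyhedra. Being convex, it would be polyhedral, contrary to Fact 3. □

## IV. EXAMPLES

The smallest carousel already shows that charging for memory can multiply (1) by the order of the plant. Take one load of weight $w>0$, read at position $0$ and written at position $P-1$, and no notes. This plant has one input, one output, order $P$ and $\mathcal H(A)=w$.

Here $\mathcal N=\{-1\}$. By (2b) and submodularity, $h(\mathbb Z_P)=h(\{0\})$. By (2c), $h(\mathbb Z_P)\ge Pw$. Thus (2a) gives $\mathcal I_\pi\ge Pw$ for every stabilizing controller.

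Conversely, let the controller attend to each tray once in every $T$ revolutions. It rounds the reading to an integer $q$, holds $q$ for $P$ steps, and applies $u=-2^wq$ in the last of them. Second moments stay bounded and $\mathbb H[q]\le Tw+O(1)$, so the rate is at most $Pw+O(1/T)$. Hence

$$\mathcal I^*=P\,\mathcal H(A).$$

For an example of Theorem 1, take $n=4$, so that $G=52$. The polymatroid $\rho(S)=\min\{|S|,2\}$ is representable over a finite field, hence almost entropic. Its plant has threshold exactly $\frac{53}{52}\mathcal H(A)$.

Now let $\rho$ equal 2 on singletons, 3 on all pairs except $\{3,4\}$, and 4 on all other nonempty sets. This polymatroid satisfies all of Shannon's inequalities but violates the Zhang–Yeung inequality [19]. Its plant has the same wiring as the previous one, with gains in $\{1,2,4\}$, and its threshold is strictly above $\frac{53}{52}\mathcal H(A)$.

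## V. DISCUSSION

With free memory, an encoder can gather everything that has been observed and a decoder can keep everything that has been sent. Once memory is charged, the controller at different times acts as a collection of agents that must pay to communicate. Theorem 1 shows that an LTI plant can connect these agents so that their best total rate detects whether an arbitrary polymatroid is almost entropic.

The result has limits. The plants $\mathcal P(\rho)$ are large and highly structured, and the theorem says nothing about generic plants or plants with one input and one output. It concerns the long-term average rate, with no bound on the cost other than finiteness. Corollary 1 concerns exact comparison with a given rate, and does not exclude computing $\mathcal I^*$ to any prescribed accuracy.

The last question is tied to information theory by the two-sided estimate (4), whose constants can be computed from the proofs. An algorithm that approximates stabilization thresholds arbitrarily well would also distinguish, for any given $\varepsilon>0$, almost entropic polymatroids from those at distance at least $\varepsilon$ from the cone.

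## APPENDIX I
## PROOF OF LEMMA 1

Fix $N$ and run $N$ independent copies of the closed loop for $t=0,\dots,NP$. Bold letters collect the copies. Every $\mathcal I_t$ is finite, and $\mathbb I[\mathbf z_{t-1},\mathbf y_t;\mathbf z_t]=N\mathcal I_t$. Applying Fact 4 in each step, we can realize the same process as

$$\mathbf z_t=g_t(\mathbf z_{t-1},\mathbf y_t,\omega_t),\qquad \mathbf u_t=g'_t(\mathbf z_t,\omega'_t),$$

where all the $\omega_t,\omega_t'$ are independent of each other and of the plant noise, and

$$\mathbb H[\mathbf z_t|\omega_t]\le N\mathcal I_t+\log(N\mathcal I_t+1)+4. \tag{5}$$

Let $Z_s$ collect the $\mathbf z_t$ of phase $s$, and let $Z_{\mathcal T}=(Z_s)_{s\in\mathcal T}$.

For a tray $p$ and a load $a$, the first noise to enter that register is $\boldsymbol\xi_0[1-p,a]$. Define

$$X_{p,a}=\big\lfloor2^{Nw_a}\boldsymbol\xi_0[1-p,a]\big\rfloor\in\mathbb Z^N.$$

Let $\Omega$ consist of the corresponding fractional parts, all other plant noise, and all the $\omega_t,\omega_t'$. Given $\Omega$, the $X_{p,a}$ are independent, have finite entropy and determine the whole process.

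The entropy of the integer part of a Gaussian variable, given its fractional part, is the differential entropy of the variable minus that of the fractional part. The latter is at most 0, so

$$\mathbb H[X_{p,a}|\Omega]\ge N^2w_a. \tag{6}$$

Between times $1$ and $NP+1$ the gain is applied to each tray exactly $N$ times. Thus $\mathbf x_{NP+1}[1-p,a]$ equals $X_{p,a}$ plus a function of $(Z_{p+\mathrm{wr}(a)},\Omega)$. Given these, its integer part determines $X_{p,a}$. Since $\mathcal J_\pi<\infty$, each of its $N$ coordinates has second moment $O(N)$, and so has an integer part of entropy $O(\log N)$. Therefore

$$\mathbb H[X_{p,a}|Z_{p+\mathrm{wr}(a)},\Omega]=O(N\log N). \tag{7}$$

Define

$$h_N(\mathcal T)=\frac1{N^2P}\sum_{s\in\mathbb Z_P}\mathbb H[Z_{s+\mathcal T}|\Omega].$$

For almost every value of $\Omega$, the $Z_s$ are countably valued with finite entropy, and truncation shows that their entropy function is almost entropic. By Fact 1, so is $h_N$.

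By (5) and the concavity of the logarithm, $h_N(\{s\})\le\mathcal I_\pi+o(1)$. A subsequence of the $h_N$ thus converges to an almost entropic $h$ that satisfies (2a).

The variable $Z_s$ is a function of $\Omega$, $Z_{s-1}$ and the observations in phase $s$. Such an observation reads a register $a$ on a tray $p=s-k$, with $k\in\mathrm{rd}(a)$. It is a function of $\Omega$, of $Z_{p+\mathrm{wr}(a)}$ and, if $a$ is a load, of $X_{p,a}$. Since $p+\mathrm{wr}(a)\in s+\mathcal N$, (7) gives $\mathbb H[Z_s|Z_{s+\mathcal N},\Omega]=o(N^2)$. This proves (2b).

For (2c), divide the pairs $(p,a)$ into three sets. Let $\mathcal M_1$ contain those with $p+\mathrm{wr}(a)\in\mathcal T$. Let $\mathcal M_2$ contain the other pairs with $p+\mathrm{rd}(a)\subseteq\mathcal T$, and $\mathcal M_0$ the rest. By (7),

$$\mathbb H[X_{\mathcal M_1}|Z_{\mathcal T},\Omega]=o(N^2).$$

No pair in $\mathcal M_2$ is read in a phase outside $\mathcal T$. By induction on $t$, the variables $(Z_{\mathcal T},X_{\mathcal M_0},X_{\mathcal M_1},\Omega)$ therefore determine every $\mathbf z_t$. By (7) again, they determine $X_{\mathcal M_2}$ up to entropy $o(N^2)$. Together with (6), this gives

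$$\mathbb H[Z_{\mathcal T}|\Omega]\ge\mathbb I[X_{\mathcal M_1},X_{\mathcal M_2};Z_{\mathcal T}|X_{\mathcal M_0},\Omega]\ge N^2\sum_{(p,a)\in\mathcal M_1\cup\mathcal M_2}w_a-o(N^2).$$

The sum is the right-hand side of (2c), and it is unchanged when $\mathcal T$ is translated. Averaging over translates and passing to the limit proves (2c). □

## APPENDIX II
## PROOF OF LEMMA 2

We may assume $\mathcal I_\pi<\infty$. Take $h$ from Lemma 1 and set

$$\delta=\mathcal I_\pi-(G+1)b,\qquad \nu(\mathcal T)=\mathcal I_\pi|\mathcal T|-h(\mathcal T).$$

The function $\nu$ measures the redundancy of a set of phases. It is supermodular, and by (2a) it is nondecreasing and nonnegative. In this appendix, the constants in $O(\cdot)$ depend only on $n$.

For a station $j\ge1$, let $w_j$ be the total weight of its loads, and put $w_0=b$. Then $\sum_{j=0}^mw_j=(G+1)b$.

### A. An upper bound on redundancy

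Given $\mathcal T$, call station $j$ *present* on tray $p$ if $p+d_j\in\mathcal T$. Define the *score* $\kappa_p$ of the tray as follows.

- If station 0 is absent, $\kappa_p=0$.
- If all stations are present, $\kappa_p=b$.
- Otherwise, take the first bank that has an absent station. Then $\kappa_p$ is the total weight of the present stations of that bank.

In particular, $\kappa_p=0$ unless all five stations $0,\dots,4$ are present. We claim that

$$\nu(\mathcal T)\le\delta|\mathcal T|+\sum_p\kappa_p. \tag{8}$$

In (2c), the pairs with $p+\mathrm{wr}(a)\in\mathcal T$ contribute $Gb|\mathcal T|$. Station 0 is present on exactly $|\mathcal T|$ trays. On such a tray, consider the first bank with an absent station, if there is one. By (3), all the stations that read its loads are present. The loads of its absent stations therefore contribute a further $b-\kappa_p$. Hence $h(\mathcal T)\ge(G+1)b|\mathcal T|-\sum_p\kappa_p$, which is (8).

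If $\mathcal T$ is a single phase, all scores vanish. Thus $\delta\ge0$.

### B. Arithmetic of the phases

Since $d_j=10^{j+1}$ and $P=10^{m+2}$, an element of $\mathbb Z_P$ has at most one expression as an integer combination of $1,d_0,\dots,d_m$ with coefficients in $[-4,4]$. All expressions below have such coefficients, so we may compare them term by term.

Let $\mathcal R=\{d_i-d_l:0\le i,l\le m\}$. We will use the following observation:

$$\text{if }p+d_i\in d_k+\mathcal R\text{ for three values of }i,\text{ then }p=d_k-d_l\text{ for some }l. \tag{9}$$

Indeed, each of the three values gives an expression $p-d_k=d_{i'}-d_{l'}-d_i$. If the positive term cancels in one of them, we are done. Otherwise all three $d_i$ have negative coefficients in $p-d_k$, which has at most two negative terms.

### C. Locating a dependence on one tray

Let $U[l]=U(l)\cup\{l\}$, and put

$$\mathcal W=\mathcal N\cup\{0\}=\{-1\}\cup\{d_i-d_l:\ 0\le l\le m,\ i\in U[l]\}.$$

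Since $0\notin\mathcal N$, (2b) gives, for every phase $s$,

$$\nu(s+\mathcal W)=\mathcal I_\pi+\nu(s+\mathcal N)\ge(G+1)b. \tag{10}$$

The set $s+\mathcal W$ involves many trays. We isolate tray 0 by intersecting two such sets. Fix a station $j$ in a test bank, and let $\mathcal A=d_0+\mathcal W$ and $\mathcal B=d_j+\mathcal W$.

We first bound $\nu(\mathcal A\cup\mathcal B)$. For $l\le4$, put $V(l)=\emptyset$. For a single station $l$ with ordering $\sigma$ and piece $c$, let $V(l)$ be the set of stations in the spare bank of $\sigma$ whose piece is not $c$. In both cases $V(l)$ is disjoint from $U[l]$. A tray whose set of absent stations is exactly $V(l)$ has score $w_l$.

The set

$$\mathcal T=\{d_0-1,\ d_j-1\}\cup\{d_k-d_l+d_i:\ k\in\{0,j\},\ 0\le l\le m,\ i\notin V(l)\}$$

contains $\mathcal A\cup\mathcal B$. Suppose that a tray $p$ has a positive score for $\mathcal T$, so that the five phases $p+d_0,\dots,p+d_4$ lie in $\mathcal T$. If one of them contained the term $-1$, all five would, and $\mathcal T$ has only two such phases. So three of them lie in $d_k+\mathcal R$ for the same $k\in\{0,j\}$. By (9), $p=d_k-d_l$ for some $l$.

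If $l=k$, then $p=0$, and the score is $b$.

If $l\ne k$, every station outside $V(l)$ is present on $p$. Suppose that some $i\in V(l)$ were present too, so that

$$d_k-d_l+d_i=d_{k'}-d_{l'}+d_{i'},\qquad k'\in\{0,j\},\quad i'\notin V(l').$$

Since $l\notin\{k,i\}$, comparing terms gives $l'=l$ and $i\in\{k',i'\}$. Station $i$ belongs to a spare bank, so $i\ne k'$. Hence $i=i'\notin V(l)$, a contradiction. The score is therefore $w_l$.

The scores add up to at most

$$b+\sum_{l\ne0}w_l+\sum_{l\ne j}w_l=2(G+1)b-w_j.$$

By supermodularity, monotonicity, (8) and (10),

$$\nu(\mathcal A\cap\mathcal B)\ge\nu(\mathcal A)+\nu(\mathcal B)-\nu(\mathcal T)\ge w_j-O(\delta). \tag{11}$$

Next we describe the intersection. A common element has the form

$$d_0-d_l+d_i=d_j-d_{l'}+d_{i'},\qquad i'\in U[l'].$$

If it has no negative coefficient, then $l'=j$ or $l'=i'$, and it equals $d_r$ for some $r\in U[j]$. Otherwise $l=l'\notin\{0,j\}$ and $i=j$. Hence

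$$\mathcal A\cap\mathcal B\subseteq\mathcal E\cup\{d_r:r\in U[j]\},\qquad \mathcal E=\{d_0+d_i-d_l:\ i,l\ge1,\ i\ne l\}. \tag{12}$$

### D. Recovering the polymatroid

For a set $\mathcal K$ of pieces, let $J(\mathcal K)$ be the set of single stations whose piece is in $\mathcal K$. Define

$$\mathcal T(\mathcal K)=\mathcal E\cup\{d_0,\dots,d_4\}\cup\{d_i:i\in J(\mathcal K)\},\qquad \mu(\mathcal K)=\nu(\mathcal T(\mathcal K)).$$

The function $\mu$ is supermodular and nonnegative. Applying (11) and (12) to the stations of the test bank of $\sigma$ gives

$$\mu(\mathcal D_\sigma(c)\cup\{c\})\ge w_c-O(\delta)\qquad\text{for all }c\in\mathcal F_\sigma. \tag{13}$$

In the other direction, for every $\mathcal K$ and $\sigma$,

$$\mu(\mathcal K)\le w(\mathcal K\cap\mathcal F_\sigma)+O(\delta). \tag{14}$$

To see this, enlarge $\mathcal T(\mathcal K)$ by adding $d_i$ for every station $i$ outside the test bank of $\sigma$. Tray 0 then has score $w(\mathcal K\cap\mathcal F_\sigma)$. The enlarged set lies in $d_0+\mathcal R$, so by (9) any other tray with a positive score is $p=d_0-d_l$ with $l\ne0$. But $p+d_0=2d_0-d_l$ is not in the set, so that score is 0. Now (8) gives (14).

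For $S\subseteq E$, let $\mathcal K_S$ be the set of pieces $(e,\cdot)$ with $e\in S$. Choose an ordering $\sigma$ that lists $S$ first. Then $w(\mathcal K_S\setminus\mathcal F_\sigma)=\rho(S)$, and $\mathcal K_S\setminus\mathcal F_\sigma$ contains $\mathcal D_\sigma(c)$ for every $c\in\mathcal K_S\cap\mathcal F_\sigma$.

Start from $\mathcal K_S\setminus\mathcal F_\sigma$ and add the pieces $c\in\mathcal K_S\cap\mathcal F_\sigma$ one at a time. By supermodularity, (13) and (14), each increases $\mu$ by at least

$$\mu(\mathcal D_\sigma(c)\cup\{c\})-\mu(\mathcal D_\sigma(c))\ge w_c-O(\delta).$$

This matches the upper bound (14), so

$$\mu(\mathcal K_S)=w(\mathcal K_S)-\rho(S)+O(\delta).$$

By Fact 1, the function $f(S)=h(\mathcal T(\mathcal K_S))-h(\mathcal T(\emptyset))$ is almost entropic. We have shown that

$$f(S)=\rho(S)+\big(\mathcal I_\pi|J(\mathcal K_S)|-w(\mathcal K_S)\big)+O(\delta).$$

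The term in parentheses is additive in $S$. Tightening is a linear map that sends additive functions to zero, so $f^{\mathrm{ti}}=\rho^{\mathrm{ti}}+O(\delta)$.

Finally, $\rho-\rho^{\mathrm{ti}}$ is additive and nonnegative. By Fact 1, $f^{\mathrm{ti}}+(\rho-\rho^{\mathrm{ti}})$ is almost entropic, and it lies within $O(\delta)$ of $\rho$. Thus $\operatorname{dist}(\rho)\le K_n\delta$. □

## APPENDIX III
## PROOF OF LEMMA 3

Fix $\eta>\operatorname{dist}(\rho)$, and finitely valued variables $(Y_e)_{e\in E}$ with $|\mathbb H[Y_S]-\rho(S)|<\eta$ for all $S$. Let $T$ be a large integer. The constants in $O(\eta)$ depend only on $n$.

### A. The code

Call an outcome $v=(v_e)_{e\in E}$ of $T$ independent samples *typical* if

$$2^{-T(\rho(S)+\eta)}\le\Pr[v_S]\le2^{-T(\rho(S)-\eta)}\qquad\text{for all }S\subseteq E.$$

For large $T$ the typical outcomes have total probability at least $\frac12$, so there are at least $\frac12 2^{T(\rho(E)-\eta)}$ of them. For a piece $c=(e,S)$, at most $2^{T(w_c+2\eta)}$ values of $v_e$ occur in typical outcomes together with any given $v_S$.

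Let $M_c=\lceil2^{T(w_c+3\eta)}\rceil$. Choose a uniformly random function $\phi_c$ from the values of $v_e$ to $\mathbb Z_{M_c}$. Call a typical $v$ *good* if, for every piece $c=(e,S)$, no other value of $v_e$ that occurs with $v_S$ has the same image under $\phi_c$. A given typical $v$ fails to be good with probability at most $n2^{n-1}2^{-T\eta}$. We can therefore fix the $\phi_c$ so that at least half of the typical outcomes are good.

Let $\mathcal V=\prod_c\mathbb Z_{M_c}$, and let $\mathcal C\subseteq\mathcal V$ consist of the words $(\phi_c(v_e))_{c=(e,S)}$ of the good outcomes. Suppose that the words of two good outcomes agree on $\mathcal D_\sigma(c)$, where $c=(e,S)\in\mathcal F_\sigma$. By induction along $\sigma$, the outcomes agree in every component up to and including $v_e$. Hence

$$\text{on any translate of }\mathcal C,\text{ the coordinates in }\mathcal D_\sigma(c)\text{ determine coordinate }c. \tag{15}$$

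The same induction shows that distinct good outcomes have distinct words, so $|\mathcal C|\ge\frac142^{T(\rho(E)-\eta)}$.

A point of $\mathcal V$ is missed by $L$ independent uniform translates of $\mathcal C$ with probability at most $\exp(-L|\mathcal C|/|\mathcal V|)$. So $\mathcal V$ can be covered by $L=\lceil(1+\ln|\mathcal V|)|\mathcal V|/|\mathcal C|\rceil$ translates, which we number $1,\dots,L$. Write $M_a=M_c$ for a load $a$ with piece $c$. Then

$$\Lambda:=\log L+\sum_{\text{loads }a}\log M_a\le T\big((G+1)b+O(\eta)\big)+o(T). \tag{16}$$

### B. The controller

A *lap* is one passage of a tray from position $0$ to position $P-1$. Let $\zeta$ be the sum of the absolute values of all noise terms that enter the tray's registers or readings during a lap. The incomplete first lap of a tray can be treated as a full lap that starts from zero and has some noise terms equal to zero. Let $\Delta=2T\|\zeta\|_2$, where $\|\zeta\|_2$ is the root mean square for a full lap.

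The stations act by the following rules.

*Station 0* divides its reading of each load $a$ by $\Delta$ and rounds to the nearest integer $q_a$. If $|q_a|<M_a$ for all $a$, the lap is *idle*, and the station writes zero in all its notes. Otherwise the lap is *active*. The station then forms the word $\Sigma\in\mathcal V$ with

$$\Sigma_c=\sum_{a\text{ with piece }c}q_a\pmod{M_c},$$

and finds the number $W\in\{1,\dots,L\}$ of the first translate that contains it. In its notes it writes $\Delta$ times each of the integers $W$, $o_a=\lfloor q_a/M_a\rfloor$ and $q_a\bmod3$. In an idle lap we regard all these written integers as 0.

*Station $j\ge1$* divides its readings by $\Delta$ and rounds those of the notes to integers. Among these are estimates $\hat W$ and $\hat o_a$. It then estimates $q_a$ for every load of a station $i\in U(j)$:

- If $i<j$, it uses the note that station $i$ wrote for this load.
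- If $i>j$, it uses the integer nearest to its own scaled reading that has the announced residue modulo 3.

For each of its own loads $a$, with ordering $\sigma$ and piece $c$, the station now has estimates for all other loads with pieces in $\mathcal D_\sigma(c)\cup\{c\}$. It sums them to find $\Sigma$ on $\mathcal D_\sigma(c)$, and finds $\Sigma_c$ from $\hat W$ by (15). Subtracting the other terms of $\Sigma_c$ gives an estimate $\hat r_a\in\{0,\dots,M_a-1\}$ of $q_a\bmod M_a$. If $\hat W\notin\{1,\dots,L\}$ or the data are inconsistent, it sets $\hat r_a=0$. With

$$\hat q_a=M_a\hat o_a+\hat r_a,$$

it adds $-\Delta\hat q_a$ to the load and writes $\Delta\hat q_a$ in the corresponding note.

Every station uses only its current readings, so the controller is static.

Call a lap *quiet* if $\zeta<\Delta/2$, and *noisy* otherwise. By Markov's inequality, a lap is noisy with probability at most $T^{-2}$. In a quiet lap all notes are read correctly. If the lap is also idle, all the inputs to the tray are zero.

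If a quiet lap is active, every reading of a load $a$ is taken before that load is written, and lies within $\Delta$ of $\Delta q_a$. The residue modulo 3 then identifies $q_a$. By induction over the stations, $\hat q_a=q_a$ for every load.

### C. The cost

Let $\theta_a$ and $\theta_a'$ be the values of load $a$ at the ends of the previous lap and of the current one. In every lap, quiet or not,

$$|\Delta q_a-2^{w_a}\theta_a|\le\zeta+\tfrac\Delta2,\qquad |\theta_a'|\le\Delta|q_a-\hat q_a|+\zeta+\tfrac\Delta2. \tag{17}$$

We also always have $|q_a-M_ao_a|<M_a$ and $|\hat o_a-o_a|\le\zeta/\Delta+\frac12$. Hence

$$|q_a-\hat q_a|\le M_a\big(\zeta/\Delta+\tfrac52\big).$$

Since $\|\zeta\|_2\le\Delta$, it follows that $\|\theta_a'\|_2\le5\Delta M_a$ at the end of every lap. By (17), the root mean squares of $o_a$ and $\hat o_a$ are then at most $9\cdot2^{w_a}$, a bound that does not depend on $T$.

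All inputs and all state coordinates thus have second moments that are bounded uniformly in time, and $\mathcal J_\pi<\infty$.

### D. The information rate

After a quiet active lap, $|\theta_a'|\le\Delta$ by (17). Suppose that the next $k$ laps of this tray are quiet and that the first $k-1$ of them are idle. Each idle lap multiplies the load by $2^{w_a}$ and adds at most $\Delta/2$ in absolute value. In the $k$-th lap we therefore have $|q_a|\le(k+1)2^{kw_a}$. For $k\le T$ and large $T$, this is less than $M_a$, so that lap is idle too.

Consecutive active laps of a tray are thus more than $T$ laps apart, unless one of them, or a lap between them, is noisy. Each noisy lap accounts for at most two such exceptions. The long-run average probability that a lap is active or noisy is consequently at most

$$\alpha=\frac1T+\frac3{T^2}.$$

The input $u_t$ is a function of the integers $W$, $o_a$, $q_a\bmod3$, $\hat o_a$ and $\hat r_a$ used by the stations at time $t$. So $\mathbb H[u_t]$ is at most the sum of their entropies. Each of these integers is zero unless its lap is active or noisy.

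Let $\psi(x)$ be the largest entropy of an integer variable with mean absolute value at most $x$. This function is concave and nondecreasing, and tends to 0 as $x\to0$. Consider a lap that is active or noisy with probability $\alpha'$. Then

$$\mathbb H[W]\le\alpha'\log L+\psi(\alpha'),\qquad \mathbb H[\hat r_a]\le\alpha'\log M_a+\psi(\alpha').$$

By the Cauchy–Schwarz inequality, each remaining integer associated with load $a$ has entropy at most $\psi(9\cdot2^{w_a}\sqrt{\alpha'})$.

The entropies of one lap therefore sum to at most $\alpha'\Lambda+\chi(\alpha')$. Here $\chi$ is concave and nondecreasing, does not depend on $T$, and tends to 0 at 0. Exactly one lap begins in each time step, so Jensen's inequality and (16) give

$$\mathcal I_\pi\le\alpha\Lambda+\chi(\alpha)\le(G+1)b+O(\eta)+o(1)$$

as $T\to\infty$. Letting $\eta$ decrease to $\operatorname{dist}(\rho)$ completes the proof. □
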